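# Constant-Factor Over-parameterization Is Enough in Multidimensional Scaling: A Leakage Theory of Kruskal's Stress

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric multidimensional scaling embeds $n$ objects by minimizing Kruskal's raw stress, a nonconvex and nonsmooth objective with nonglobal local minima. These minima disappear in dimension $n-1$, but it has been unclear whether a dimension independent of $n$ suffices. We show that a constant multiple of the target dimension does. If the data are the distances of any configuration in $\mathbb R^\ell$, then every second-order stationary point in dimension $k\ge C_0\ell$ recovers that configuration, where $C_0$ is an absolute constant. For arbitrary nonnegative dissimilarities and $k\ge \ell\cdot\mathrm{poly}(1/\varepsilon)$, every such point has at most $1+\varepsilon$ times the optimal $\ell$-dimensional stress. No assumption on conditioning, separation or general position is needed. The proof starts from the normal-leakage argument for matrix sensing and replaces its spectral floor with a comparison made at all scales at once.

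## 1 Introduction

Multidimensional scaling (MDS) represents objects by points whose distances match given dissimilarities $\delta_{ij}\ge0$. It is a basic tool for dimensionality reduction, visualization and localization. Its standard objective is the raw stress (Kruskal 1964),

$$\sigma(X)=\sum_{i<j}\big(\|x_i-x_j\|-\delta_{ij}\big)^2,\qquad X\in\mathbb R^{n\times k},\tag{1}$$

which is the function minimized by SMACOF (de Leeuw 1977). Stress is convex in $XX^\top$, so (1) is a Burer–Monteiro factorization with search rank $k$.

Nonglobal local minima of (1) exist (Trosset and Mathar 1997), and the classical remedy is to add dimensions. At $k=n-1$ every local minimum is global (de Leeuw, Groenen and Mair 2016), but the problem then has quadratically many variables.

Much less over-parameterization is needed for the *squared* stress, which compares squared distances. For exact data in $\mathbb R^\ell$, Criscitiello (2026) proved that $k\ge2(\ell+1)$ suffices, and Yan and Zhao (2026) reduced this to $\ell+1$. These results do not cover (1). In the raw stress, an error in a squared distance is weighted by roughly the inverse of that squared distance. The weights therefore vary without bound across pairs, and they become singular when two fitted points approach each other.

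This leaves a basic question: does a dimension proportional to $\ell$ remove the bad local minima of the raw stress, for every configuration and every $n$? We know of no published guarantee of this kind below dimension of order $n$. We answer the question affirmatively.

Our starting point is an idea of Shi and Ma (2026). At a full-rank stationary point of matrix sensing, they bound the error by combining two leakages: the negative part of the gradient normal to the fitted range, and the part of the target outside that range. Their bound uses a restricted isometry constant and the smallest nonzero eigenvalue of the target. We develop a version for stress that needs neither.

**Contributions:**

- **A benign landscape in dimension $O(\ell)$.** For exact data in $\mathbb R^\ell$ and $k\ge C_0\ell$, every second-order stationary point of (1) has zero stress. The order in $\ell$ is optimal.
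- **A relative guarantee for arbitrary data.** With $k/\ell$ depending only on $\varepsilon$, every second-order stationary point is within a factor $1+\varepsilon$ of the best $\ell$-dimensional embedding. This also gives a recovery bound that is linear in the noise.

## 2 Related Work

**Landscapes of MDS.** Criscitiello et al. (2025) proved that the squared stress is benign after relaxation to dimensions that depend on $n$. The two results above removed that dependence. Demaine et al. (2021) study hardness and approximation for the weighted Kamada–Kawai objective. Our results concern all stationary points of the unweighted raw stress that satisfy the second-order condition.

**Over-parameterized factorizations.** Rank-deficient second-order points of a factorized convex problem are globally optimal (Burer and Monteiro 2003; Boumal, Voroninski and Bandeira 2016). Zhang (2025) handles full-rank points once the search rank is large relative to a condition number. Averaging the Hessian over random directions follows Mei et al. (2017). McRae (2025) analyzes the amplitude loss of phase retrieval, which has the same nonsmooth form as (1). Our variables for individual pairs resemble the phases in PhaseCut (Waldspurger, d'Aspremont and Mallat 2015).

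**Commutator estimates.** The energy used below is a noncommutative Dirichlet form (Albeverio and Høegh-Krohn 1977). Its contraction properties in Lemma 1(b,c) are classical (Araki and Yamagami 1981; Kittaneh 1985). Lemma 2 is a matrix analogue of the truncation method of Maz'ya (2011). We include all proofs.

## 3 Problem Setup and Notation

Index the pairs by $e=\{i,j\}$, and put $a_e=\mathbf e_i-\mathbf e_j$ and $Z_e=Z^\top a_e$. Write $N[Z]=\operatorname{tr}(Z^\top NZ)$ and $|M|=(M^\top M)^{1/2}$. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants. Let $\mathrm{OPT}_\ell$ be the minimum stress in dimension $\ell$.

**Definition 1 (Second-order stationary point).** A configuration $X$ is an SOSP if $X_e\neq0$ whenever $\delta_e>0$, the gradient of $\sigma$ vanishes at $X$, and the Hessian is positive semidefinite.

Every local minimum is an SOSP (de Leeuw 1984). Indeed, the one-sided derivatives along $D$ and $-D$ sum to $-4\sum_{e:X_e=0}\delta_e\|D_e\|$, which must be nonnegative.

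For an SOSP, put $d_e=\|X_e\|$, $W_e=\delta_e/d_e$ and $u_e=X_e/d_e$, with $W_e=0$ and $u_e=0$ when $\delta_e=0$. The two conditions read

$$GX=0,\qquad G:=\sum_e(1-W_e)a_ea_e^\top,\tag{2}$$

$$H(D):=G[D]+\sum_eW_e\langle u_e,D_e\rangle^2\ge0\quad\text{for all }D.\tag{3}$$

We compare $X$ with a configuration $Y\in\mathbb R^{n\times\ell}$, where $1\le\ell\le k$. Set

$$r_e=\|Y_e\|,\qquad\rho_e^2=d_e^2+r_e^2,\qquad\Delta=\sum_e(d_e-r_e)^2.$$

**Definition 2 (Energy).** Suppose each row and column index $\nu$ of a matrix $M$ is attached to a point $i(\nu)$. With $\rho_{ii}=0$, define

$$\mathcal E(M)=\sum_{\nu,\nu'}\rho^2_{i(\nu)i(\nu')}|M_{\nu\nu'}|^2=\sum_t\|[t,M]\|^2 .$$

Here $[t,M]=tM-Mt$, and $t$ ranges over multiplication by the $k+\ell$ coordinates of $(x_i,y_i)$.

Finally, $\Gamma\in\mathbb R^{\ell\times k}$ denotes the first $\ell$ rows of a uniformly random signed permutation matrix. Thus $\Gamma\Gamma^\top=I$, and the random variables $\sqrt k\,\Gamma_{ba}$ are orthonormal.

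## 4 Leakage Without a Spectral Floor

**The global certificate.** We first see what the matrix-sensing argument gives. Summing (3) over $D=v\mathbf e_a^\top$, $a\le k$, bounds the negative normal leakage: $G\succeq-\frac n{k-1}I$ for $k\ge2$. Each pair also satisfies

$$(W_e-1)(r_e^2-d_e^2)=(d_e-\delta_e)^2-(r_e-\delta_e)^2+W_e(r_e-d_e)^2.\tag{4}$$

If $P^\perp$ projects away from $\mathbf 1$ and the columns of $X$, it follows that

$$\sigma(X)-\sigma(Y)\le-G[Y]\le\frac n{k-1}\|P^\perp Y\|^2 .$$

One would now like to bound the target leakage $n\|P^\perp Y\|^2$ by the error $\Delta$. No such inequality holds for general $X$ and $Y$. Flattening the triangle $(-1,0),(0,h),(1,0)$ onto its base gives leakage of order $h^2$, whereas $\Delta$ has order $h^4$.

**A comparison at all scales.** The replacement measures both configurations through a positive semidefinite test matrix. It holds for any $X$ and $Y$.

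**Proposition 1 (Multiscale leakage bound).** Let $T\succeq0$ be an $n\times n$ matrix with $T\mathbf 1=0$ that depends arbitrarily on $\Gamma$. Then

$$\big|\mathbb E\langle TX,Y\Gamma\rangle\big|\le C\,\mathbb E\,T[X]+C(\ell/k)^{1/6}\sqrt{\Delta\,\mathbb E\,\mathcal E(T)} .$$

The proof, in Appendix A.1, splits $T$ into spectral bands. In each band and at each point, it removes the at most $\ell$ directions that see $Y$. What remains is controlled by $\Delta$, and the bands can be added with no logarithmic loss.

## 5 Collapsed Pairs and the Three Guarantees

We now show that a poor SOSP yields test matrices that violate Proposition 1. In Sections 5.1 and 5.2, $X$ is an SOSP and

$$\sigma:=\sigma(X)>(1+\varepsilon)\sigma(Y),\qquad0<\varepsilon\le1,\qquad\kappa\ge16/\varepsilon .$$

Define

$$\alpha=\kappa^{-1/2},\qquad\omega_e=\min\{1,W_e/\kappa\},\qquad\Lambda=\frac\sigma\kappa+\sum_e\omega_e(d_e-r_e)^2>0 .$$

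### 5.1 Lifting the Collapsed Pairs

Call a pair *collapsed* if $\delta_e>0$ and $\max\{\delta_e,r_e\}>\kappa d_e$. Let $\mathcal B$ be the set of collapsed pairs. Their weights in (2) and (3) can be too large for the energy, so we represent them through auxiliary variables.

First partition $\mathcal B$ into stars. Run through the powers of two $\mu\ge1$ in decreasing order, starting above $n$. While some point meets at least $\mu$ remaining pairs, remove $\mu$ of them as a star and label them $\mu_e=\mu$. By construction,

$$\text{each point meets at most }2s\text{ pairs with }\mu_e\le s.\tag{5}$$

Fix $\eta_0\in(0,1]$ with $\eta_0\|X\|^2\le\Lambda/\kappa$ and $\eta_0^2\,\mathcal E(I-\frac1n\mathbf{11}^\top)\le\Lambda$. Put $\lambda_{e,j}=2^{-12j}\mu_e$, and fix $J$ with $\lambda_{e,J-1}<\eta_0$ for all $e\in\mathcal B$.

A *lifted vector* $\hat v$ has a point part $v\in\mathbb R^n$ and, for each $e\in\mathcal B$, auxiliary values $\xi_{e,0},\dots,\xi_{e,J}$ and $\zeta_{e,1},\dots,\zeta_{e,J}$. We abbreviate $\zeta_{e,0}=\sqrt\alpha\,v_e$. Norms and matrices on the lifted space refer to the orthonormal coordinates

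$$v_i,\qquad\frac{\xi_{e,j}}{\sqrt{2^j\lambda_{e,j}}}\quad(j\ge0),\qquad\frac{\zeta_{e,j}}{\sqrt{2^j\lambda_{e,j}}}\quad(j\ge1).$$

The lifted gradient is the symmetric matrix with quadratic form

$$\begin{aligned}\widehat G[\hat v]={}&\sum_{e\notin\mathcal B}\frac{1-W_e}\kappa v_e^2+\sum_{e\in\mathcal B}\Big(\frac{v_e^2}\kappa-2\sqrt{\omega_e}\,v_e\xi_{e,0}+\frac{\kappa\omega_e}{W_e}\xi_{e,0}^2\Big)\\&+\sum_{e\in\mathcal B}\sum_{j=0}^{J-1}2^{-j}\Big((\xi_{e,j}-\xi_{e,j+1})^2+(\zeta_{e,j}-\zeta_{e,j+1})^2\Big).\end{aligned}$$

Minimizing over the auxiliary values returns $G[v]/\kappa$. The second line attaches two chains to each collapsed pair. They limit that pair's effect on the low spectrum of $\widehat G$.

Lift $X$ and $Y$ by making both chains constant:

$$\widehat X:\ \ \xi_{e,j}=\frac{W_e}{\kappa\sqrt{\omega_e}}X_e,\quad\zeta_{e,j}=\sqrt\alpha X_e;\qquad\widehat Y:\ \ \xi_{e,j}=\sqrt{\omega_e}\,Y_e,\quad\zeta_{e,j}=\sqrt\alpha\,Y_e .$$

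### 5.2 From Second-Order Stationarity to Test Matrices

The form $\widehat G$ is negative on $\widehat Y\Gamma$. Since $X$ is an SOSP, no small correction can turn $\widehat Y\Gamma$ into a descent direction. The optimality conditions of the best correction give the following certificate, proved in Appendix A.2.

**Proposition 2 (Certificate at a poor SOSP).** For each $\Gamma$ there are a number $\Phi$, numbers $(p_e)_{e\in\mathcal B}$, and a symmetric $n\times n$ matrix $S_0$ with $S_0\mathbf 1=0$, such that

$$c\,\varepsilon^2\kappa^{-3/4}\Lambda\le\Phi\le C\kappa^{3/4}\Lambda,\qquad\sum_{e\in\mathcal B}p_e^2\le C\Phi,\tag{6}$$

$$\Phi=\langle S_0X,Y\Gamma\rangle+\sum_{e\in\mathcal B}p_e\sqrt{\omega_e}\,\langle u_e,\Gamma^\top Y_e\rangle.\tag{7}$$

Moreover, for each $\tau\in(0,1]$ there is $T\succeq\pm\tau S_0$ with $T\mathbf 1=0$ and

$$T[X]\le C(\Lambda/\kappa+\tau^2\Phi),\qquad\mathcal E(T)+\mathcal E(S_0)\le C\kappa^3\Lambda.\tag{8}$$

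### 5.3 Main Theoretical Result

**Theorem 1 (Three guarantees for the raw stress).** There is an absolute constant $C_0$ such that the following holds for all $n$ and $\ell$, all nonnegative dissimilarities, and every SOSP $X\in\mathbb R^{n\times k}$ of (1).

1. **Arbitrary dissimilarities.** If $0<\varepsilon\le1$ and $k\ge C_0\varepsilon^{-144}\ell$, then
$$\sigma(X)\le(1+\varepsilon)\,\mathrm{OPT}_\ell .$$
2. **Exact distances.** If $\delta_e=\|Y_e\|$ for some $Y\in\mathbb R^{n\times\ell}$ and $k\ge C_0\ell$, then $\sigma(X)=0$. Hence $X$ is congruent to $Y$, and every local minimum is global.
3. **Noisy distances.** If $\delta_e=\|Y_e\|+w_e$ for some $Y\in\mathbb R^{n\times\ell}$ and $k\ge C_0\ell$, then
$$\Big(\sum_e\big(\|X_e\|-\|Y_e\|\big)^2\Big)^{1/2}\le(1+\sqrt2)\,\|w\| .$$

**Remark 1 (Scope).** Exact recovery of a full-dimensional configuration requires $k\ge\ell$, so parts 2 and 3 have the optimal order. The constant $C_0$ is large, and we have not optimized it or the exponent of $\varepsilon$. The proof uses all pairs with equal weights. It describes the landscape and does not bound the running time of a particular algorithm.

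## 6 Conclusion

A constant-factor increase in dimension removes every spurious local minimum of Kruskal's raw stress for exact data. For arbitrary data it makes every local minimum competitive with the best low-dimensional embedding. The leakage argument thus extends to a problem with unbounded weights and no spectral floor. Whether one extra dimension suffices, as it does for the squared stress, remains open.

## Appendix

## A Missing Details and Proofs

We use without comment that the matrix square root preserves the semidefinite order and that inversion reverses it.

### A.1 Missing Details of Section 4

**Lemma 1 (Energy calculus).**

(a) If $N$ is symmetric, $n\times n$, and $N\mathbf 1=0$, then $|N[X]-N[Y]|\le\sqrt{\Delta\,\mathcal E(N)}$.

(b) If $N$ is symmetric and $\sum_m|f_m(s)-f_m(s')|^2\le L^2|s-s'|^2$ on its spectrum, then $\sum_m\mathcal E(f_m(N))\le L^2\mathcal E(N)$.

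(c) For matrices $M_\iota$ with the same column indices, $\mathcal E\big((\sum_\iota M_\iota^\top M_\iota)^{1/2}\big)\le2\sum_\iota\mathcal E(M_\iota)$.

*Proof.* For (a), write $N[X]-N[Y]=-\sum_{i<j}N_{ij}(d_{ij}+r_{ij})(d_{ij}-r_{ij})$ and apply Cauchy–Schwarz. For (b), the entries of $[t,f(N)]$ in an eigenbasis of $N$ are $t_{\nu\nu'}(f(s_{\nu'})-f(s_\nu))$. For (c), stack the $M_\iota$ vertically into $M$, and apply (b) with $f=|\cdot|$ to $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. ∎

**Lemma 2 (Summation over scales).** Let $V_m$, indexed by a finite interval of integers, have the same column indices and satisfy $\|V_m\|_{\rm op}\le1$. There is a symmetric $N$ with

$$\tfrac12\sum_m4^mV_m^\top V_m\preceq N\preceq2\sum_m4^mV_m^\top V_m,\qquad\mathcal E(N)\le10\sum_m16^m\mathcal E(V_m).$$

*Proof.* Define

$$Q_m=\sum_{j\ge m}2^{j-m}V_j^\top V_j,\qquad F_m=(I+Q_m)^{-1},\qquad N=\sum_m4^m(I-F_m).$$

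The order bounds follow from $\frac12V_m^\top V_m\preceq I-F_m\preceq Q_m$. Since $Q_{m-1}\succeq2Q_m$,

$$F_mQ_mF_m\preceq2\big(F_m-(I+2Q_m)^{-1}\big)\preceq2(F_m-F_{m-1}).$$

Hence $\sum_mF_mQ_mF_m\preceq2I$. Next, $[t,N]=\sum_m4^mF_m[t,Q_m]F_m=Z-Z^\top$, where

$$Z=\sum_{m\le j}\big(2^{(j-m)/2}F_mV_j^\top\big)\big(4^m2^{(j-m)/2}[t,V_j]F_m\big).$$

The block row of first factors has squared operator norm at most 2. Thus

$$\|Z\|^2\le2\sum_{m\le j}16^m2^{j-m}\|[t,V_j]\|^2\le\tfrac{16}7\sum_j16^j\|[t,V_j]\|^2 .$$

Summing over $t$ finishes the proof. ∎

**Lemma 3 (Leakage outside the target).** Let $\mathsf N\succeq0$ act on $\mathbb R^{n\times k}$, with coordinate $(i,a)$ attached to point $i$. Suppose $\mathsf N$ annihilates every matrix whose columns lie in the span of $\mathbf 1$ and the columns of $Y$. Then $\langle X,\mathsf NX\rangle\le\sqrt{2k\Delta\,\mathcal E(\mathsf N)}$.

*Proof.* Let $N_{ab}=N_{ba}^\top$ be the $n\times n$ blocks of $\mathsf N$, and let $x^a$ be the columns of $X$. The singular value decomposition gives

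$$2\langle x^a,N_{ab}x^b\rangle\le|N_{ba}|[x^a]+|N_{ab}|[x^b].$$

The matrix $U_a=(\sum_bN_{ab}^\top N_{ab})^{1/2}$ dominates each $|N_{ab}|$ and annihilates $\mathbf 1$ and $Y$. By Lemma 1(a,c),

$$\langle X,\mathsf NX\rangle\le\sum_aU_a[X]\le\sum_a\Big(2\Delta\sum_b\mathcal E(N_{ab})\Big)^{1/2}.$$

Apply Cauchy–Schwarz to the sum over $a$. ∎

**Proof of Proposition 1.** Write $\beta=\mathbb E\,T[X]$, $\mathcal K=\mathbb E\,\mathcal E(T)$ and $h=(\ell/k)^{1/6}\le1$.

*Step 1: spectral bands.* Fix a smooth $\psi\ge0$ supported in $[1/16,1]$ with $\sum_{m\in\mathbb Z}\psi(4^{-m}s)^2=1$ for $s>0$. Put $p(s)=\sqrt s\,\psi(s)$ and $P_m=p(4^{-m}T)$. Since $\Gamma$ takes finitely many values, only finitely many $m$ matter. We have

$$0\preceq P_m\preceq I,\qquad P_m\mathbf 1=0,\qquad T=\sum_m4^mP_m^2 .$$

The functions $4^mp(4^{-m}s)$ and $4^mp(4^{-m}s)^2$ are uniformly Lipschitz, and each $s$ lies in their supports for at most three $m$. Lemma 1(b) gives

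$$\sum_m16^m\,\mathbb E\big(\mathcal E(P_m)+\mathcal E(P_m^2)\big)\le C\mathcal K.\tag{9}$$

With $A_m=\mathbb E[P_m^2X\Gamma^\top]$, the quantity to be bounded is $\sum_m4^m\langle Y,A_m\rangle$.

*Step 2: the averages $A_m$ are small.* Fix $m$ and put $B_{ab}=\sqrt k\,\mathbb E[\Gamma_{ba}P_m^2]$. These matrices are symmetric. Bessel's inequality gives, for every $Z$,

$$\sum_{a,b}\|B_{ab}Z\|^2\le\mathbb E\|P_m^2Z\|^2,\qquad\sum_{a,b}\mathcal E(B_{ab})\le\mathbb E\,\mathcal E(P_m^2).\tag{10}$$

For $i\le n$ and $b\le\ell$, let $M_{ib}\in\mathbb R^{n\times k}$ have columns $B_{ab}\mathbf e_i$. Let $\Pi_{ib}$ project onto the row space of $Y^\top M_{ib}$, which has dimension at most $\ell$. Define two maps from $\mathbb R^{n\times k}$ to $\mathbb R^{n\times\ell}$ by

$$(R_m'Z)_{ib}=\langle M_{ib}\Pi_{ib},Z\rangle,\qquad(R_mZ)_{ib}=\langle M_{ib}(I-\Pi_{ib}),Z\rangle .$$

Then $\sqrt k\,A_m=R_m'X+R_mX$. The rank bound and (10) give

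$$\|R_m'Z\|^2\le\ell\sum_{i,b}\|M_{ib}^\top Z\|^2\le\ell\,\mathbb E\|P_mZ\|^2.\tag{11}$$

Column $b$ of $(R_m+R_m')Z$ is $\sum_aB_{ab}z^a$. Its norm is at most $\|Z\|$, because $\sum_aB_{ab}^2\preceq I$. Together with (11), this gives $\|R_m\|_{\rm op}\le2\sqrt\ell$.

Attach the output coordinate $(i,b)$ to point $i$. Multiplication by $I-\Pi_{ib}$ does not lengthen any row of $M_{ib}$, so $\mathcal E(R_m)\le\mathbb E\,\mathcal E(P_m^2)$. By construction, $R_m$ annihilates the matrices described in Lemma 3.

Apply Lemma 2 to $R_m/(2\sqrt\ell)$, and then Lemma 3 to the resulting matrix. By (9),

$$\sum_m4^m\|R_mX\|^2\le C\sqrt{k\ell\Delta\mathcal K}.$$

Combining this with (11) yields

$$\sum_m4^m\|A_m\|^2\le2h^6\beta+Ch^3\sqrt{\Delta\mathcal K}.\tag{12}$$

*Step 3: pairing with $Y$.* Put $Z_m=(\mathbb EP_m^2)^{1/2}$ and $V_m=\min\{Z_m/h,1\}$, the latter defined spectrally. Then $\sum_m4^m\|Z_mX\|^2=\beta$. Lemma 1(b,c) and (9) give $\sum_m16^m\mathcal E(V_m)\le C\mathcal K/h^2$. Lemmas 2 and 1(a) therefore imply

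$$h^2\sum_m4^m\|V_mY\|^2\le4\beta+Ch\sqrt{\Delta\mathcal K}.\tag{13}$$

Split $Y=Y'+Y''$, where $Y'$ is the projection onto the eigenvalues of $Z_m$ above $h$. Then $\|Y'\|\le\|V_mY\|$ and $\|Z_mY''\|\le h\|V_mY\|$. Cauchy–Schwarz gives

$$|\langle Y'',A_m\rangle|=|\mathbb E\langle P_mY'',P_mX\Gamma^\top\rangle|\le\|Z_mY''\|\,\|Z_mX\|.$$

Hence

$$|\langle Y,A_m\rangle|\le h\|V_mY\|\big(\|A_m\|/h+\|Z_mX\|\big).$$

Sum with weights $4^m$ and apply Cauchy–Schwarz, (12) and (13). The result is at most $C(\beta+h\sqrt{\Delta\mathcal K})$. ∎

### A.2 Missing Details of Section 5

**Elementary bounds.** We have $\Delta\le4\sigma$ and $\sigma\le\kappa\Lambda$. On a collapsed pair, $d_e\le\max\{\delta_e,r_e\}/\kappa$. Hence

$$\sum_{e\in\mathcal B}\max\{\delta_e,r_e\}^2\le2(\sigma+\Delta)\le10\sigma .$$

Using also $\rho_e^2\le3d_e^2+2(d_e-r_e)^2$, we obtain

$$\sum_{e\in\mathcal B}\omega_e\rho_e^2\le C\Lambda,\qquad\frac1\alpha\sum_{e\in\mathcal B}(\omega_e+\alpha)^2\rho_e^2\le C\sqrt\kappa\,\Lambda.\tag{14}$$

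The point block $G_0$ of $\widehat G$ has weights $(1-W_e)/\kappa$ off $\mathcal B$ and $1/\kappa+\alpha\le2\alpha$ on $\mathcal B$. Off $\mathcal B$, we have $(1-W_e)^2d_e^2=(d_e-\delta_e)^2$ and $(1-W_e)^2/\kappa^2\le\kappa^{-2}+\omega_e$. Therefore

$$\mathcal E(G_0)\le C\Lambda.\tag{15}$$

Let $\|\hat v\|_{\rm aux}^2$ be the sum of $2^{-j}\xi_{e,j}^2$ and $2^{-j}\zeta_{e,j}^2$ over all auxiliary coordinates. For a matrix, sum also over columns. Each auxiliary value of $\widehat X$ at $e$ has norm at most $\max\{\delta_e,r_e\}/\kappa$. With (14), this gives

$$\|\widehat X\|_{\rm aux}^2\le C\Lambda/\kappa,\qquad\|\widehat Y\|_{\rm aux}^2\le C\sqrt\kappa\,\Lambda.\tag{16}$$

Call a lifted matrix $\widehat D$ with $k$ columns *admissible* if $\langle u_e,\xi_{e,0}\rangle=0$ for all $e\in\mathcal B$. For its point part $D$, put $K(D)=\sum_{e\notin\mathcal B}\omega_e\langle u_e,D_e\rangle^2$.

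**Lemma 4 (Lifted stationarity).**

(a) $\widehat G\widehat X=0$.

(b) $\widehat G[\widehat D]+K(D)\ge0$ for every admissible $\widehat D$.

(c) $\widehat G[\widehat Y]\le-\varepsilon\Lambda/4$.

*Proof.* The auxiliary values of $\widehat X$ minimize the form given $X$. So the auxiliary rows of $\widehat G\widehat X$ vanish, and its point rows equal $GX/\kappa=0$. This proves (a).

If $\xi\perp u_e$, then

$$-2\sqrt{\omega_e}\langle D_e,\xi\rangle+\frac{\kappa\omega_e}{W_e}\|\xi\|^2\ge-\frac{W_e}\kappa\big(\|D_e\|^2-\langle u_e,D_e\rangle^2\big).$$

The chain terms are nonnegative, so $\widehat G[\widehat D]+K(D)\ge H(D)/\kappa$. This proves (b).

For (c), direct substitution and $G[X]=0$ give

$$-\kappa\,\widehat G[\widehat Y]\ge\sum_eq_e,\qquad q_e:=(\kappa\omega_e-1)r_e^2-(W_e-1)d_e^2 .$$

Put $q_e'=q_e-(d_e-\delta_e)^2+(r_e-\delta_e)^2$. If $W_e\le\kappa$, then (4) gives $q_e'=\kappa\omega_e(d_e-r_e)^2$. If $W_e>\kappa$, then

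$$q_e'=\kappa r_e^2+d_e\delta_e-2r_e\delta_e\ge\frac\kappa2(d_e-r_e)^2-\frac{2\delta_e^2}\kappa .$$

Now $\sum_{W_e>\kappa}\delta_e^2\le2\sigma$ and $\sigma-\sigma(Y)\ge\varepsilon\sigma/2$. Thus

$$-\widehat G[\widehat Y]\ge\Big(\frac\varepsilon2-\frac4\kappa\Big)\frac\sigma\kappa+\frac12\sum_e\omega_e(d_e-r_e)^2\ge\frac{\varepsilon\Lambda}4.\qquad∎$$

For the next two lemmas, let $S_0$ be any symmetric matrix with $S_0\mathbf 1=0$, and let $\gamma_e$ be any real numbers. Define

$$S[\hat v]=S_0[v]+\sum_{e\in\mathcal B}\gamma_e\xi_{e,0}^2,\qquad M=\begin{pmatrix}S&-\widehat G\\-\widehat G&0\end{pmatrix}.\tag{17}$$

The matrix $M$ acts on two copies of the lifted space. Let $|M|_{\rm pt}$ be the $n\times n$ block of $|M|$ on the points of the first copy. When $S=0$, we have $|M|=|\widehat G|\oplus|\widehat G|$.

**Lemma 5 (Auxiliary coordinates).** If $\hat v$ has zero point part, then

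$$|M|[(\hat v,0)]\le C\|\hat v\|_{\rm aux}^2+C\sum_{e\in\mathcal B}|\gamma_e|\xi_{e,0}^2 .$$

*Proof.* Give $\xi_{e,0}$ the level $\mu_e(1+|\gamma_e|)$, and give every other auxiliary coordinate the level $\lambda_{e,j}$. Let $w_m$ be the part of $(\hat v,0)$ with levels in $(2^{m-1},2^m]$. We claim that $\|Mw_m\|\le C2^m\|w_m\|$.

The auxiliary block of $M$ has a bounded number of nonzero entries in each row and column. In the columns supporting $w_m$, these entries are at most $C2^m$ in size.

Only $\xi_{e,0}$ and $\zeta_{e,1}$ couple to points. In those columns the coupling is $a_e$ times a scalar of size at most $C2^{m/2}$, and the pairs involved have $\mu_e\le C2^m$. By (5), their incidence matrix has operator norm at most $C2^{m/2}$. This proves the claim.

Since $\||M|w\|=\|Mw\|$, we conclude that

$$|M|[(\hat v,0)]\le C\sum_{m,m'}2^{\min(m,m')}\|w_m\|\|w_{m'}\|\le C\sum_m2^m\|w_m\|^2 .$$

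In terms of $\xi$ and $\zeta$, this is the stated bound. ∎

**Lemma 6 (Energy on the points).** There is a symmetric $T$ with $T\mathbf 1=0$ such that

$$|M|_{\rm pt}\preceq T\preceq|M|_{\rm pt}+\eta_0I,\qquad\mathcal E(T)\le C\big(\mathcal E(S_0)+\sqrt\kappa\,\Lambda\big).$$

*Proof.* The function

$$f(s)=\frac2\pi\int_{\eta_0}^\infty\frac{s^2}{s^2+\eta^2}\,d\eta$$

is 1-Lipschitz and satisfies $|s|-\eta_0\le f(s)\le|s|$. Take $T=f(M)_{\rm pt}+\eta_0(I-\frac1n\mathbf{11}^\top)$. The matrix $M$ annihilates the constant point vector with zero auxiliary values. So $T\mathbf 1=0$ and the order bounds hold. By the choice of $\eta_0$, it remains to bound the energy of $f(M)_{\rm pt}$.

*Step 1: the chains.* Let $w$ be a complex vector on the doubled space. Its values $v_e,\xi_{e,j},\zeta_{e,j}$ now lie in $\mathbb C^2$. Write $w|_e$ for its restriction to the auxiliary coordinates of $e$. For $\eta_0\le\theta\le\mu_e$, we claim that

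$$\sqrt\alpha\,\|v_e\|+\|\xi_{e,0}\|+\|\zeta_{e,1}\|\le C\sqrt\theta\,(\mu_e/\theta)^{1/8}\,\nu,\qquad\nu:=\|w|_e\|+\theta^{-1}\|(Mw)|_e\|.\tag{18}$$

Let $\beta_j$ denote either chain, and let $h$ be the largest index with $\lambda_{e,h}\ge\theta$. Then $h+2\le J$. The choice of coordinates gives $\|\beta_{h+1}\|,\|\beta_{h+2}\|\le C2^{h/2}\sqrt\theta\,\nu$.

For $1\le j\le h+1$, the matrix $S$ vanishes on the rows of $\beta_j$. Those rows of $Mw$ give

$$\|3\beta_j-2\beta_{j-1}-\beta_{j+1}\|\le\sqrt{2^j/\lambda_{e,j}}\;\theta\nu\le C2^{h/2}\sqrt\theta\,\nu .$$

Each backward step therefore at most doubles $\max\{\|\beta_j\|,\|\beta_{j+1}\|\}$, up to this error. So $\|\beta_0\|+\|\beta_1\|\le C2^{3h/2}\sqrt\theta\,\nu$. Since $2^{12h}\le\mu_e/\theta$, (18) follows.

*Step 2: eliminating the auxiliary coordinates.* Let $M_0$ be the block of $M$ on the $2n$ point coordinates, and let $M_e$ be its block on the auxiliary coordinates of $e$. Their coupling is $L_e\otimes a_e$, where $L_e$ has two rows. The vector $L_e(w|_e)$ equals $\sqrt{\omega_e}\,\xi_{e,0}+\sqrt\alpha\,\zeta_{e,1}$ with its two entries exchanged. Put $R_\eta=(M-\mathrm i\eta)^{-1}$. Its block on the $2n$ points is $(M_0-\mathrm i\eta-\Sigma_\eta)^{-1}$, where

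$$\Sigma_\eta=\sum_{e\in\mathcal B}\phi_e\otimes a_ea_e^\top,\qquad\phi_e=L_e(M_e-\mathrm i\eta)^{-1}L_e^\top .$$

We claim that for all $\eta\ge\eta_0$,

$$\|\phi_e\|\le C(\omega_e+\alpha)(\mu_e/\eta)^{1/4}.\tag{19}$$

For $\eta\ge\mu_e$, this follows from $\|L_e\|^2\le C(\omega_e+\alpha)\mu_e$.

For $\eta<\mu_e$, take any $z\in\mathbb C^2$. Choose $w$ with $v_e=z$ and $w|_e=-(M_e-\mathrm i\eta)^{-1}L_e^\top z$. Then

$$(Mw)|_e=\mathrm i\eta\,w|_e,\qquad\phi_ez=-L_e(w|_e),\qquad\eta\|w|_e\|^2=\operatorname{Im}(z^*\phi_ez).$$

Applying (18) with $\theta=\eta$ gives $\|\phi_ez\|^2\le C(\omega_e+\alpha)(\mu_e/\eta)^{1/4}\|z\|\|\phi_ez\|$. This proves (19).

*Step 3: cancellation within a star.* Let $\Sigma_\eta^\mu$ collect the terms of $\Sigma_\eta$ with $\mu_e=\mu$. Put

$$b_\mu=\frac1\alpha\sum_{\mu_e=\mu}(\omega_e+\alpha)^2\rho_e^2 .$$

Let $E_\theta$ be the spectral projector of $M$ on $[-\theta,\theta]$. We extend matrices on the points by zero. For $\theta\ge\eta_0$, we claim that

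$$\Big(\sum_t\|E_\theta[t,\Sigma_\eta^\mu]E_\theta\|^2\Big)^{1/2}\le C\sqrt{b_\mu}\,(\mu/\eta)^{1/4}\min\{1,\theta/\mu\}^{3/8}.\tag{20}$$

For $\theta\ge\mu$, this is immediate from (19). Suppose $\theta<\mu$, and consider a star with center $o$ and $\mu$ leaves. Write $x\wedge y=xy^\top-yx^\top$. The star contributes $\sum_j\psi_j\otimes(\mathbf e_o\wedge\mathbf e_j)$ to $[t,\Sigma_\eta^\mu]$, where $j$ runs over the leaves and $\psi_j=(t_j-t_o)\phi_{\{o,j\}}$.

Let $\bar\psi$ be the mean of the $\psi_j$, and put $\psi_{jl}=(\psi_j+\psi_l-\bar\psi)/\mu$. Since $\psi_{jl}=\psi_{lj}$ and $\sum_l\psi_{jl}=\psi_j$,

$$\sum_j\psi_j\otimes(\mathbf e_o\wedge\mathbf e_j)=\sum_{j,l}\psi_{jl}\otimes\big((\mathbf e_o-\mathbf e_l)\wedge\mathbf e_j\big),\qquad\sum_{j,l}\|\psi_{jl}\|^2\le\frac9\mu\sum_j\|\psi_j\|^2 .$$

Let $B_\mu$ map $w$ to $(v_e)_{\mu_e=\mu}$. Distinct stars share no pair, so summing over stars gives

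$$[t,\Sigma_\eta^\mu]=B_\mu^\top Q_t-Q_t'B_\mu,\qquad\sum_t\big(\|Q_t\|^2+\|Q_t'\|^2\big)\le\frac{C\alpha b_\mu}\mu(\mu/\eta)^{1/2}.$$

Squaring (18) and summing over $e$ gives $\|B_\mu E_\theta\|_{\rm op}\le C\alpha^{-1/2}\sqrt\theta\,(\mu/\theta)^{1/8}$. These two bounds prove (20).

*Step 4: integration.* We use the identities $s^2/(s^2+\eta^2)=1-\eta\operatorname{Im}(s-\mathrm i\eta)^{-1}$ and $[t,A^{-1}]=-A^{-1}[t,A]A^{-1}$. By Step 2, the commutator of $t$ with the $2n\times2n$ point block of $f(M)$ equals the point block of

$$\frac2\pi\int_{\eta_0}^\infty\eta\operatorname{Im}\big(R_\eta[t,M_0]R_\eta\big)\,d\eta-\frac2\pi\operatorname{Im}\Psi_t,\qquad\Psi_t:=\int_{\eta_0}^\infty\eta\,R_\eta[t,\Sigma_\eta]R_\eta\,d\eta .$$

In an eigenbasis of $M$, the first term multiplies the entries of $[t,M_0]$ by divided differences of $f$. Its squared norms therefore sum to at most $\mathcal E(M_0)$. By (15), this is at most $\mathcal E(S_0)+C\Lambda$.

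In the same basis, group the entries of $\Psi_t$ by their eigenvalues $(s,s')$. Assign each entry to the smallest $\theta\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ with $|s|,|s'|\le\theta$. Call the resulting orthogonal parts $\Psi_t^\theta$. On the part $\theta$, for every $\eta\ge\eta_0$,

$$|s-\mathrm i\eta|\,|s'-\mathrm i\eta|\ge\eta(\eta+\theta)/3 .$$

Since $\int_0^\infty(\mu/\eta)^{1/4}(\eta+\theta)^{-1}d\eta=C(\mu/\theta)^{1/4}$, (20) gives

$$\Big(\sum_t\|\Psi_t^\theta\|^2\Big)^{1/2}\le C\sum_\mu\sqrt{b_\mu}\,\min\{\theta/\mu,\mu/\theta\}^{1/8}.$$

Both $\theta$ and $\mu$ range over geometric sequences. Young's convolution inequality and (14) give $\sum_t\|\Psi_t\|^2\le C\sum_\mu b_\mu\le C\sqrt\kappa\,\Lambda$. ∎

**Proof of Proposition 2.**

*Step 1: the size of $\widehat Y$.* Put $g=|\widehat G|[\widehat Y]$. Apply Lemmas 5 and 6 with $S=0$, and call the resulting matrix $T_0$. Since $|\widehat G|\widehat X=0$, the form $|\widehat G|$ takes the same value on the point part and on the auxiliary part of $\widehat X$. Hence $T_0[X]\le C\Lambda/\kappa$ by (16). Lemma 1(a), (16) and $\Delta\le4\kappa\Lambda$ now give

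$$g\le2T_0[Y]+C\|\widehat Y\|_{\rm aux}^2\le C\Big(\Lambda/\kappa+\sqrt{\Delta\sqrt\kappa\,\Lambda}+\sqrt\kappa\,\Lambda\Big)\le C\kappa^{3/4}\Lambda .$$

*Step 2: the best correction.* Define

$$\Phi=\min_{\widehat D\text{ admissible}}\Big\{K(D)+|\widehat G|[\widehat Y\Gamma-\widehat D]\Big\}.$$

The minimum is attained, since the objective is a nonnegative quadratic on a subspace. Let $\widehat D$ be a minimizer and put $\widehat U=\widehat Y\Gamma-\widehat D$. Comparison with the admissible choice $0$ gives $\Phi\le g$. Lemma 4(b,c) and Cauchy–Schwarz give

$$0\le K(D)+\widehat G[\widehat Y\Gamma-\widehat U]\le\Phi+2\sqrt{g\Phi}-\frac{\varepsilon\Lambda}4\le3\sqrt{g\Phi}-\frac{\varepsilon\Lambda}4 .$$

With Step 1, this proves the bounds on $\Phi$ in (6).

*Step 3: the multipliers.* Set

$$S_0=\sum_{e\notin\mathcal B,\ \delta_e>0}\frac{\omega_e\langle u_e,D_e\rangle}{d_e}\,a_ea_e^\top .$$

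These pairs have $r_e\le\kappa d_e$, so $\mathcal E(S_0)\le4\kappa^2K(D)\le C\kappa^3\Lambda$.

Optimality of $\widehat D$ provides Lagrange multipliers $p_e$ such that, for every lifted matrix $\widehat V$,

$$\langle|\widehat G|\widehat U,\widehat V\rangle=\langle S_0X,V\rangle+\sum_{e\in\mathcal B}p_e\langle u_e,\xi_{e,0}(\widehat V)\rangle.\tag{21}$$

This functional equals $K(D)$ at $\widehat D$ and $|\widehat G|[\widehat U]$ at $\widehat U$. It therefore equals $\Phi$ at $\widehat Y\Gamma$, which is (7).

Next take $\widehat V$ with $\xi_{e,0}=p_eu_e$ and all other coordinates zero. By (21), Cauchy–Schwarz and Lemma 5 with $S=0$, we get $\sum p_e^2\le(C\Phi\sum p_e^2)^{1/2}$. This completes (6).

*Step 4: the test matrix.* We have $\xi_{e,0}(\widehat X)=\chi_eu_e$ with $\chi_e>0$. Define $S$ by (17) with $\gamma_e=p_e/\chi_e$. Then (21) says that

$$S\widehat X=|\widehat G|\widehat U=\widehat G\Theta,\qquad\Theta:=\operatorname{sign}(\widehat G)\,\widehat U,$$

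and $|\widehat G|[\Theta]\le\Phi$.

Form $M$ from $\tau S$ as in (17), and take $T$ from Lemma 6. Then $T\succeq|M|_{\rm pt}\succeq\pm\tau S_0$ and $\mathcal E(T)\le C\kappa^3\Lambda$.

The matrix $M$ annihilates $(\widehat X,\tau\Theta)$. Writing $\widehat X_{\rm aux}$ for the auxiliary part of $\widehat X$, we obtain

$$|M|_{\rm pt}[X]=|M|[(\widehat X_{\rm aux},\tau\Theta)]\le2|M|[(\widehat X_{\rm aux},0)]+2\tau^2|M|[(0,\Theta)].$$

The second diagonal block of $|M|$ satisfies $(|M|_{22})^2\preceq(M^2)_{22}=\widehat G^2$. Thus $|M|_{22}\preceq|\widehat G|$, and the last term is at most $2\tau^2\Phi$. By Lemma 5, (6) and (16), the other term is at most

$$C\Lambda/\kappa+C\tau\sum_e|p_e|\chi_e\le C\Lambda/\kappa+C\tau\sqrt{\Phi\Lambda/\kappa}\le C(\Lambda/\kappa+\tau^2\Phi).$$

Since $\eta_0\|X\|^2\le\Lambda/\kappa$, (8) follows. ∎

**Proof of Theorem 1.** Let $Y$ attain $\mathrm{OPT}_\ell$, and suppose that $\sigma(X)>(1+\varepsilon)\sigma(Y)$. Put $\kappa=C_1\varepsilon^{-8}$, with an absolute constant $C_1\ge16$ to be chosen. Assume $k\ge\kappa^{18}\ell$, so that $(\ell/k)^{1/6}\le\kappa^{-3}$.

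Apply Proposition 2 for each $\Gamma$. Both $T$ and $T+\tau S_0$ are positive semidefinite, annihilate $\mathbf 1$, and are dominated by $2T$. Apply Proposition 1 to each and subtract. Using (8) and $\Delta\le4\kappa\Lambda$, we find

$$\tau\,\mathbb E\langle S_0X,Y\Gamma\rangle\le C\big(\Lambda/\kappa+\tau^2\,\mathbb E\Phi\big)+C(\ell/k)^{1/6}\kappa^2\Lambda\le C\big(\Lambda/\kappa+\tau^2\,\mathbb E\Phi\big).$$

We have $\mathbb E\langle u_e,\Gamma^\top Y_e\rangle^2=r_e^2/k$. By Cauchy–Schwarz, (6) and (14), the last sum in (7) has expectation at most

$$\Big(\mathbb E\sum_{e\in\mathcal B}p_e^2\Big)^{1/2}\Big(\frac1k\sum_{e\in\mathcal B}\omega_er_e^2\Big)^{1/2}\le\frac{C\kappa^{3/8}\Lambda}{\sqrt k}\le\frac{C\Lambda}\kappa .$$

Taking expectations in (7) therefore gives

$$\mathbb E\Phi\le C\tau\,\mathbb E\Phi+\frac{C\Lambda}{\tau\kappa}.$$

Choose $\tau$ to be a small absolute constant. Then $\mathbb E\Phi\le C\Lambda/\kappa$.

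Comparison with (6) gives $\varepsilon^2\kappa^{1/4}\le C$, that is, $C_1^{1/4}\le C$. The constant on the right does not depend on $C_1$, so a sufficiently large $C_1$ yields a contradiction. This proves part 1 with $C_0=C_1^{18}$.

Parts 2 and 3 follow with $\varepsilon=1$. In part 2, $\mathrm{OPT}_\ell=0$. In part 3, $\sigma(X)\le2\|w\|^2$, and the triangle inequality bounds the distance error by $\sqrt{\sigma(X)}+\|w\|$. ∎
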